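# Longer Hijacking Attacks Need Deeper Attention: A Depth–Length Law for In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A hijacking attack appends adversarial examples to a prompt in order to change what a model learns in context. A single linear attention layer is known to be vulnerable, but it has been unclear how much protection depth can give. We study this question for linear regression in dimension $d$, on long prompts, for networks that alternate averaging over tokens with arbitrary token-wise computation. At polynomial size, the largest fraction of adversarial tokens that $L$ layers can tolerate is $d^{-\alpha_L}$, where $\frac1{2L}\le\alpha_L\le\frac1{2L}+O(\frac{\log L}{L^2})$. If the attacker does not see the query, the exponent is instead $2^{-\Theta(L)}$. In that case $\Theta(\log\log d)$ layers of quasi-polynomial size are necessary and sufficient for a small constant fraction. The lower bounds hold however the model is trained, and they cover softmax transformers with bounded logits. They rest on an exchange between the length and the radius of a suffix, applied once for each layer.

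## 1 Introduction

Transformers can learn a regression task from examples in their prompt, so an attacker who adds examples may control their prediction. Anwar et al. [2] proved that one token hijacks a trained single-layer linear transformer. Fu et al. [1] then analyzed adversarial training of such a layer against suffixes of bounded perturbations.

For deeper models the evidence conflicts. The experiments in [2] show no consistent gain from extra layers. Li et al. [3] do find a gain, for transformers that run gradient descent and face one specific attack. To our knowledge, no lower bound is known for nonlinear multi-layer models. This leaves the following question: ***How many layers does an in-context learner need to withstand a worst-case suffix of a given length?***

We answer it for networks whose tokens interact through averages of bounded features. Our main finding is: **$L$ layers can withstand a suffix that occupies a fraction $d^{-(1+o(1))/(2L)}$ of a long prompt, and no more.** Here $o(1)$ tends to zero as $L$ grows. Against an attacker who does not see the query, exponentially fewer layers are needed.

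Our attack has a parallel in [1]. There, the surrogate loss charges $M$ perturbations of radius $\epsilon$, placed after $N$ clean examples, a penalty proportional to $(M\epsilon/(N+M))^2$. Length and radius enter this penalty only through their product, so a short attack can stand in for a long one. We turn a similar exchange against the learner. We show that a short suffix of large perturbations can exactly cancel the low-degree moments of a long run of small ones. A layer that does not know the direction of a signal sees only those moments. Nesting $L$ cancellations forces the network to spend one layer on each.

For the defense, we introduce a filter that reduces a measure of non-Gaussianity from $a$ to about $a^{2/3}$ in one layer. After $O(\log L)$ such layers, each remaining layer shrinks the error by nearly the adversarial fraction.

## 2 Related works

**Robustness of in-context learning.** The closest works are [1, 2, 3]. Later papers study continuous adversarial training [4] and robust in-context classification of Gaussian mixtures [5]. These works analyze particular models or training procedures. Our lower bounds concern every model of a given depth and size.

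**Robust estimation.** Spectral methods for high-dimensional outliers go back to [6, 7]. The recursion in [7] and the faster filter in [8] use a logarithmic or polylogarithmic number of rounds. We borrow iterated trimmed least squares from [9], and the plan of filtering covariates before regression from [10]. The new part of our defense is the filter of Lemma A.4, which needs only $O(\log\log d)$ rounds.

**Statistical queries and rounds.** Our networks are essentially statistical query algorithms [11] with $L$ rounds. Matching moments along a hidden direction is due to [12], and Lemma A.1 follows the Hermite approach of [13]. Dagan and Feldman [14] used moment matching against one-round algorithms. Revealing one hidden direction per round goes back to Nemirovski [15]. Polynomial approximation of bounded attention appears in [16], and depth is related to parallel rounds in [17].

## 3 Preliminaries

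**In-context linear regression.** A task is a unit vector $w\in\mathbb R^d$. Let $P_w$ be the law of a token $(x,\langle w,x\rangle)$ with $x\sim\mathcal N(0,I_d)$. A prompt contains $N$ independent tokens from $P_w$ and an independent query $x_q\sim\mathcal N(0,I_d)$. The target is $y_q=\langle w,x_q\rangle$.

**Suffix attacks.** The attacker appends $M$ arbitrary tokens. Write $n=N+M$ and $\eta=M/n$, and assume $\eta\le1/2$. For a possibly randomized prediction $\hat y$, define

$$
\mathcal R^{\rm aware}=\sup_w\ \mathbb E_{\text{clean},\,x_q}\ \sup_{\text{suffix}}\ \mathbb E(\hat y-y_q)^2,
\qquad
\mathcal R^{\rm blind}=\sup_w\ \mathbb E_{\text{clean}}\ \sup_{\text{suffix}}\ \mathbb E_{x_q}\mathbb E(\hat y-y_q)^2 .
$$

The innermost expectation is over the model's randomness. The *query-aware* attacker sees $x_q$, as in [1, 2]. The *query-blind* attacker does not. Predicting zero gives error $1$ in both cases.

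**Other notations.** We use $\|\cdot\|$ for Euclidean and Frobenius norms and $C$ for absolute constants, which may differ between statements. The symbol $G$ denotes a standard Gaussian vector, and $P\phi=\int\phi\,dP$. All maps are measurable.

## 4 Theoretical results

### 4.1 Problem definition for averaging networks

An *averaging network* has depth $L$, width $W$ and precision $\tau\in(0,1]$. Layer $\ell$ computes

$$
s_\ell=\frac1n\sum_{i=1}^n\phi_\ell(x_i,y_i;\,x_q,s_1,\dots,s_{\ell-1})+\xi_\ell .
$$

Here $\phi_\ell$ is any map into $[-1,1]^W$, and $\xi_\ell$ is independent uniform noise on $[-\tau,\tau]^W$. The prediction is any function of $(x_q,s_1,\dots,s_L)$. The *size* of the network is $\Gamma=LW/\tau$.

We consider prompts that are long compared with $\Gamma$. Some condition of this kind is needed, since a layer that stores the whole prompt can pass it to an arbitrary algorithm.

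### 4.2 Bridging averaging networks and transformers

An averaging layer is a uniform attention head combined with token-wise computation. Conversely, unmasked linear attention reads the context only through an average of key–value products.

Softmax attention is also covered. Consider a transformer with arbitrary token embeddings, no mask and no positional encoding. Each of its $L$ layers applies a map $F$ to a token's state $h$ and its head outputs

$$
\frac{\sum_{j=1}^n e^{\langle Q(h),K(h_j)\rangle}V(h_j)}{\sum_{j=1}^n e^{\langle Q(h),K(h_j)\rangle}} .
$$

The prediction is read from the final state of the query. Arithmetic is exact.

**Assumption 1.** For some $2\le B\le\Lambda$, the number of heads and all hidden dimensions are at most $\Lambda$. All maps $F,Q,K,V$ and the readout are $\Lambda$-Lipschitz. Moreover, $\|V(h)\|\le\Lambda$ and $\|Q(h)\|^2,\|K(h)\|^2\le B$.

**Proposition 1 (Simulation).** *Under Assumption 1, there is an averaging network of depth $L$, with $\log\Gamma=O((B+L\log\Lambda)\log\Lambda)$, whose prediction is always within $0.01$ of the transformer's.*

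The proof is in Appendix A.2.

### 4.3 Robust error lower bounds

The next proposition is the exchange between length and radius. It and Theorem 1 are proved in Appendix A.3.

**Proposition 2 (Length–radius exchange).** *Let $m\ge1$, $k\ge2$, $r>0$ and $\beta\in(0,1)$, and put $R=24k^3\sqrt m\,r/\beta$. There are a linear functional $\mathcal C$ and probability measures $q_z$ on $\{z'\in\mathbb R^m:\|z'\|\le R\}$ such that*

$$
(1-\beta)\,p(z)+\beta\int p\,dq_z=\mathcal C(p)
$$

*for all $\|z\|\le r$ and all polynomials $p$ of degree less than $k$.*

The right side does not depend on $z$. A fraction $\beta$ of tokens, with radius proportional to $r/\beta$, therefore erases $z$ from every low-degree average.

**Theorem 1 (Attacks on $L$ layers).** *Consider any averaging network of depth $L$ and size $\Gamma$. Let $k$ be the least even integer with $2^k\ge10^4\,\Gamma$, and let $n\ge10^6\,\Gamma^2$.*

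1. *If $\eta\ge CLk^4\,d^{-1/(2L)}$, then $\mathcal R^{\rm aware}\ge0.9$.*
2. *If $\eta\ge CLk^4\,d^{-1/(2^{L+1}-2)}$, then $\mathcal R^{\rm blind}\ge0.9$.*

**Remark 1.** The thresholds depend on the size only through $\log\Gamma$. By Proposition 1 and Minkowski's inequality, both conclusions hold for softmax transformers with $0.8$ in place of $0.9$. If $\Lambda$ is polynomial in $d$, and $B$ and $L$ are polylogarithmic, then $CLk^4$ is polylogarithmic.

### 4.4 Robust error upper bounds

The results of this section are proved in Appendix A.4.

**Theorem 2 (A defense).** *Let $p\ge4$ be even, $L_1\ge0$, $L_2\ge1$ and $\bar\eta\in(0,1/2]$. Suppose that $k_0:=p2^{L_1}\le\sqrt d$, and put*

$$
\rho=Cp^6\,d^{(2/3)^{L_1}}\,\bar\eta^{\,1-2/p}.
$$

*There is an averaging network of depth $L=L_1+L_2$ and size at most $Ld^{Ck_0}/\bar\eta$ such that, whenever $N\ge d^{4k_0}$ and $\eta\le\bar\eta$,*

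$$
\mathcal R^{\rm blind}\le\rho^{2L_2}+5/d^2,\qquad \mathcal R^{\rm aware}\le d\rho^{2L_2}+5/d .
$$

Fix $L$ and an attack model. Call $\alpha$ *achievable* if some depth-$L$ networks of size $d^{O(1)}$ have error tending to zero as $d\to\infty$, uniformly over all sufficiently long prompts with $\eta\le d^{-\alpha}$. Let $\alpha_L$ be the infimum of the achievable exponents.

**Corollary 1 (Depth–length law).**

1. *As $L\to\infty$,*
$$
\frac1{2L}\le\alpha_L^{\rm aware}\le\frac1{2L}+O\!\left(\frac{\log L}{L^2}\right).
$$
2. *For every $L$,*
$$
\frac1{2^{L+1}-2}\le\alpha_L^{\rm blind}\le2\left(\frac23\right)^{L-1}.
$$
3. *Allow size $\exp(\log^c d)$ for a fixed $c\ge3$, and require error at most $0.1$ on all sufficiently long prompts. Against query-aware attacks with $d^{-1/2}\le\eta\le1/\log d$, the least depth is $\Theta(\log d/\log(1/\eta))$. Against query-blind attacks with a sufficiently small constant $\eta$, it is $\Theta(\log\log d)$.*

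## 5 Conclusion

We determined how the tolerable suffix length grows with depth, including the leading constant of the exponent for query-aware attacks. The lower bounds show that no training method can replace the missing layers.

The results have limits. They concern long prompts, so they do not predict the small-scale experiments of [2]. The defense is an explicit averaging network, and we do not show that training finds it. The base of the exponential in Corollary 1(2) remains undetermined. For query-aware attacks with small constant $\eta$, our theorems leave the depth between $\Omega(\log d/\log\log d)$ and $O(\log d)$.

## A Proofs

### A.1 Technical lemmas

Let $H_j(x)=\mathbb E(x+\mathrm iG)^{\otimes j}$ be the Hermite tensors. In one dimension these are the Hermite polynomials $\mathrm{He}_j$. Write $A[H_i]$ for the contraction of $i$ indices of a symmetric tensor $A$ with $H_i$. Write $A\otimes_rA$ for the contraction of two copies of $A$ along $r$ indices.

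The generating function $e_x(s)=\exp(\langle s,x\rangle-\|s\|^2/2)$ satisfies $e_x(s)e_x(t)=e_x(s+t)e^{\langle s,t\rangle}$. Comparing coefficients gives two standard identities, for symmetric tensors $A$ and $A'$ of orders $j$ and $j'$:

$$
\langle A,H_j\rangle^2=\sum_{l=0}^j(j-l)!\binom jl^2\langle A\otimes_{j-l}A,H_{2l}\rangle,\tag{A.1}
$$

$$
\langle A\otimes A',H_{j+j'}\rangle=\sum_r(-1)^rr!\binom jr\binom{j'}r\langle A[H_{j-r}],A'[H_{j'-r}]\rangle.\tag{A.2}
$$

The first two lemmas show that a fixed feature sees a hidden coordinate only through a low-degree polynomial. In both, $k\ge4$ is even.

**Lemma A.1.** *Let $D\ge1000k$, let $u$ be uniform on $S^{D-1}$, and let $\phi:\mathbb R^D\times\mathbb R\to[-1,1]$. There are polynomials $p_u$ of degree less than $k$ such that, for every $|z|\le1/10$,*

$$
\mathbb E_u\bigl|\mathbb E_G\,\phi(G,\langle u,G\rangle+z)-p_u(z)\bigr|\le2\cdot2^{-k}.
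$$

*Proof.* Expand $\phi(\cdot,t)=\sum_j\langle\phi_j(t),H_j\rangle/\sqrt{j!}$, so that $\sum_j\|\phi_j(t)\|^2\le1$. Let $h_j=\mathrm{He}_j/\sqrt{j!}$, and let $\gamma$ be the standard normal density. Since $\mathbb E[H_j(G)\mid\langle u,G\rangle=s]=\mathrm{He}_j(s)u^{\otimes j}$,

$$
\mathbb E_G\,\phi(G,\langle u,G\rangle+z)=\sum_j\Phi_j(z),\qquad
\Phi_j(z)=\int\langle\phi_j(t),u^{\otimes j}\rangle\,(h_j\gamma)(t-z)\,dt .
$$

For each $z$, this identity holds in $L^1(u)$. Indeed, given $G$, the variable $\langle u,G\rangle$ has density $O_D(\mathbf 1\{|s|\le\|G\|\}/\|G\|)$, and the $L^2(G)$ norm of this density is integrable in $s$. Cauchy–Schwarz and dominated convergence then apply to the Hermite remainders.

Define $b_j>0$ by

$$
b_j^4=\|\mathbb Eu^{\otimes2j}\|^2=\prod_{i=0}^{j-1}\frac{2i+1}{D+2i}.
$$

Then $\mathbb E_u\langle A,u^{\otimes j}\rangle^2\le b_j^2\|A\|^2$. We have $b_k^4\le(2k/D)^k$. Bounding the later factors by $(2i+1)/(2i+9)$ and telescoping gives $b_j\le b_k(2k+7)/(2j+7)$ for $j\ge k$. By Cauchy–Schwarz,

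$$
\mathbb E_u\sum_{j\ge k}|\Phi_j(z)|\le\Bigl(\sum_{j\ge k}b_j^2\Bigr)^{1/2}\le\bigl((k+5)(2k/D)^{k/2}\bigr)^{1/2}\le2^{-k}.
$$

The $k$-th derivative of $h_j\gamma$ is $\pm\mathrm{He}_{j+k}\gamma/\sqrt{j!}$, whose $L^1$ norm is at most $\sqrt{(j+k)!/j!}$. Hence the $k$-th derivative of $\sum_{j<k}\Phi_j$ is bounded by $k(2k)^{k/2}$. Take $p_u$ to be the Taylor polynomial of this sum at zero. The remainder is at most $k(2k)^{k/2}10^{-k}/k!\le2^{-k}$. ∎

**Lemma A.2.** *Let $m\ge1$, $D-m\ge100k$, $\omega>0$ and $\phi:\mathbb R^D\to[-1,1]$. Let $U$ be a Haar orthogonal matrix, and let $u$ be uniform on $S^{D-m-1}$. There are polynomials $p_U$ on $\mathbb R^m$, of degree less than $k$, such that for every $\|z\|\le\omega/5$,*

$$
\mathbb E_U\Bigl|\mathbb E_u\,\phi\bigl(U(z,\sqrt{\omega^2-\|z\|^2}\,u)\bigr)-p_U(z)\Bigr|\le2^{-k}.
$$

*Proof.* Rescale so that $\omega=1$. On the sphere, split $\phi$ into its spherical harmonics of degree less than $k$ and a remainder $\psi=\sum_{j\ge k}\psi_j$. Averaging the first part over $u$ removes odd powers of the square root. This gives the polynomial $p_U$.

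The mean square of the error is $\mathbb E\psi(X)\psi(X')$, where $X,X'$ use the same $U$ and independent $u,u'$. This pair is rotation invariant, with inner product $t=\|z\|^2+(1-\|z\|^2)\langle u,u'\rangle$. The Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials give

$$
\mathbb E\psi(X)\psi(X')=\sum_{j\ge k}\|\psi_j\|_{L^2}^2\;\mathbb E\bigl(t+\mathrm i\sqrt{1-t^2}\,\xi\bigr)^j,
$$

where $\xi$ is a coordinate of an independent uniform point of $S^{D-2}$.

The quantity in parentheses has modulus at most $\min\{1,|t|+|\xi|\}$. A coordinate on $S^{s-1}$ has $L^k$ norm at most $\sqrt{k/s}$. The sum is therefore at most $(1/25+1/10+1/10)^k\le4^{-k}$. ∎

For the defense, call a nonnegative measure $\nu$ of mass at most one *$(a,k)$-flat* if $\|\int H_j(x)\,d\nu\|\le a^j$ for all $j\le k$.

**Lemma A.3.** *Suppose $\nu$ is $(a,2k)$-flat and $a^2\ge k$. For every $i\le k$ and every symmetric tensor $A$ of order at least $i$,*

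$$
\int\|A[H_i]\|^2d\nu\le(2a)^{2i}\|A\|^2 .
$$

*Proof.* By summing over slices, we may assume that $A$ has order $i$. By (A.1), the integral is at most $\|A\|^2\sum_l(i-l)!\binom il^2a^{2l}$. Now use $(i-l)!\le a^{2(i-l)}$ and $\sum_l\binom il^2\le4^i$. ∎

**Lemma A.4 (One filtering step).** *Let $\nu$ be $(a,2k)$-flat with $a\ge k$, and put $\mathcal M_j=\int H_j\,d\nu$. Let $\theta\ge1$, and let $\nu'$ be the restriction of $\nu$ to a set on which*

$$
\|\mathcal M_{2l}[H_i(x)]\|\le a^{2l}\theta^i\qquad(1\le i\le l\le k).\tag{A.3}
$$

*Then $\nu'$ is $(3(\theta a^2)^{1/3},k)$-flat.*

*Proof.* Flatness gives (A.3) for $i=0$ as well. Fix $j\le k$ and put $A=\int H_j\,d\nu'$. By Cauchy–Schwarz, $\nu'\le\nu$ and (A.1),

$$
\|A\|^4\le\int\langle A,H_j\rangle^2d\nu=\sum_{l=0}^j(j-l)!\binom jl^2\langle\mathcal M_{2l},A\otimes_{j-l}A\rangle .
$$

For $\alpha\in[d]^l$, let a subscript $\alpha$ denote the slice obtained by fixing $l$ indices. Substitute the definition of $A$ for one of its two copies and apply (A.2):

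$$
\begin{aligned}
\langle\mathcal M_{2l},A\otimes_{j-l}A\rangle
&=\int\sum_\alpha\langle(\mathcal M_{2l})_\alpha\otimes A_\alpha,H_j\rangle\,d\nu'\\
&\le\sum_rr!\binom lr\binom{j-l}r\int\|\mathcal M_{2l}[H_{l-r}]\|\,\|A[H_{j-l-r}]\|\,d\nu'\\
&\le\sum_rr!\binom lr\binom{j-l}r\,a^{2l}\theta^{l-r}(2a)^{j-l-r}\|A\|\\
&\le\binom jl\,a^{2l}\theta^l(2a)^{j-l}\|A\| .
\end{aligned}
$$

The third line uses (A.3) and Lemma A.3. The fourth uses $r!\le a^r$ and Vandermonde's identity. Finally, $(j-l)!\le a^{j-l}$ and $\sum_l\binom jl^3\le8^j$, so $\|A\|^3\le(16\theta a^2)^j$. ∎

### A.2 Proof of Proposition 1

Each transformer layer is $\Lambda^{O(1)}$-Lipschitz in the maximum norm over tokens. It therefore suffices to approximate each head to accuracy $\Lambda^{-CL}$.

The logits lie in $[-B,B]$, and each denominator divided by $n$ is at least $e^{-B}$. Replacing the exponential by its Taylor polynomial of degree $J=O(B+L\log\Lambda)$ gives the required accuracy.

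After this replacement, numerator and denominator are linear combinations of averages of the monomials $K(h_j)^\alpha$ and $K(h_j)^\alpha V(h_j)$, with $|\alpha|\le J$. The number of monomials, their magnitudes and their coefficients are all at most $\Lambda^{O(J)}$. Rescale them into $[-1,1]$ and take $\tau=\Lambda^{-CJ}$.

By induction, each approximate state depends only on its own token and on earlier averages. We obtain an averaging network with $\log\Gamma=O(J\log\Lambda)$. ∎

### A.3 Proofs in Section 4.3

**Proof of Proposition 2.** Put $s=12k^{5/2}r/\beta$ and write $z=\|z\|v$ with $v$ a unit vector.

The $k$-point Gauss–Hermite rule is a distribution on $[-2\sqrt k,2\sqrt k]$ that matches the standard normal moments up to degree $2k-1$. Let $Z$ have independent coordinates from this distribution, in an orthonormal basis containing $v$. Then $\|sZ\|\le R$, and $Z$ has the same moments as $G$ up to degree $2k-1$.

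Independently, let $t$ have the arcsine law on $[-1,1]$. With $T_i$ the Chebyshev polynomials, define

$$
g_j(t)=\frac2{j!}\sum_{i=1}^{k-1}T_i^{(j)}(0)\,T_i(t),\qquad1\le j<k .
$$

By orthogonality, $\mathbb E[f(t)g_j(t)]$ is the coefficient of $t^j$ in any polynomial $f$ of degree less than $k$. The recurrence $T_i^{(j+2)}(0)=(j^2-i^2)T_i^{(j)}(0)$ gives $|T_i^{(j)}(0)|\le i^j$. Hence $|g_j|\le2k^{j+1}$. Set

$$
h=\sum_{j=1}^{k-1}\Bigl(\frac{\|z\|}s\Bigr)^jg_j(t)\,\frac{\mathrm{He}_j(\langle Z,v\rangle)}{j!}.
$$

Since $|\mathrm{He}_j(\langle Z,v\rangle)|\le(3\sqrt k)^j$, we have $|h|\le2k\sum_{j\ge1}(\beta/4k)^j\le\beta$.

Let $p_j$ be the homogeneous part of $p$ of degree $j$. Gaussian integration by parts gives $\mathbb E[p_j(G)\mathrm{He}_j(\langle G,v\rangle)]=j!\,p_j(v)$. Therefore

$$
\mathbb E[p(tsZ)h]=p(z)-p(0).
$$

In particular, $\mathbb Eh=0$. Let $q_z$ be the law of $tsZ$ after reweighting by $1-(1-\beta)h/\beta$. This weight is nonnegative and has mean one. The claim follows with $\mathcal C(p)=(1-\beta)p(0)+\beta\,\mathbb Ep(tsG)$. ∎

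We next isolate the argument shared by the two attacks. A *layered attack* is a random tuple $(\Pi,S_1,\dots,S_L,\sigma)$ in which $\Pi$ contains $x_q$ and $\sigma$ is an independent uniform sign. The tuple determines a task $w$ and a token law $P$ with three properties.

- **(i)** The task $w$ is independent of $x_q$, and $\sigma y_q$ is determined by $(\Pi,S_1,\dots,S_L)$.
- **(ii)** $P\ge(1-\eta)P_w$ as measures.
- **(iii)** Outside an event determined by $\Pi$, of probability at most $10^{-4}$, the following holds. For every $\ell$, every value of $(\Pi,S_{<\ell})$ and every feature $\phi$ with values in $[-1,1]$, some function $a_\phi(S_\ell)$ satisfies
$$
\mathbb E\bigl[\,|P\phi-a_\phi(S_\ell)|\ \big|\ \Pi,S_{<\ell}\bigr]\le4\cdot2^{-k}.
$$

**Lemma A.5.** *Let $k$ and $n$ be as in Theorem 1. Given a layered attack, draw the suffix tokens independently from $(P-(1-\eta)P_w)/\eta$. Then $\mathbb E(\hat y-y_q)^2\ge0.9$.*

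*Proof.* Define an ideal run of the network by replacing the empirical average of each feature $\phi$ with $a_\phi$. On the exceptional event, use zero instead. By induction, the features of layer $\ell$ in this run depend only on $(\Pi,S_{<\ell})$ and earlier noise, so (iii) applies. The ideal output $\tilde y$ uses neither $\sigma$ nor the tokens.

Given the tuple, the tokens are independent and their average law is $P$. For every feature of the ideal run, the empirical average thus differs from $a_\phi$ by at most $n^{-1/2}+4\cdot2^{-k}$ in expectation, off the exceptional event.

Shifting the uniform noise by $\Delta$ changes its law by at most $|\Delta|/(2\tau)$ in total variation. We can therefore couple the real and ideal runs, layer by layer, so that they differ with probability at most

$$
\pi=10^{-4}+\tfrac\Gamma2\bigl(n^{-1/2}+4\cdot2^{-k}\bigr)\le8\cdot10^{-4}.
$$

Since $(\tilde y-y_q)^2+(\tilde y+y_q)^2\ge2y_q^2$, averaging over $\sigma$ gives

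$$
\mathbb E\min\{(\tilde y-y_q)^2,\,2y_q^2\}\ge\mathbb Ey_q^2=1 .
$$

Using $\mathbb Ey_q^4=3$ and Cauchy–Schwarz, we get $\mathbb E(\hat y-y_q)^2\ge1-2\sqrt{3\pi}\ge0.9$. ∎

**Proof of Theorem 1(1).** Put

$$
\beta=\frac\eta L,\qquad r=\frac\beta{240k^3},\qquad\zeta=\frac r{3\sqrt k},\qquad D=\Bigl\lfloor\frac{d-1}L\Bigr\rfloor .
$$

For large $C$, the hypothesis gives $\zeta^L\ge200/\sqrt d$ and $D\ge1000k$. We use Proposition 2 with $m=1$, so that $R=1/10$.

**Step 1: The task.** Let $u_0=x_q/\|x_q\|$. Draw $\lambda_0$ as the absolute value of a coordinate of a uniform unit vector in $\mathbb R^d$. Draw Haar-random, mutually orthogonal subspaces $E_1,\dots,E_L$ of $u_0^\perp$, each of dimension $D$. Choose independent uniform unit vectors $u_i\in E_i$.

For $i\ge1$ put $\lambda_i=c\zeta^{L-i}$, with $c>0$ chosen so that $\sum_{i=0}^L\lambda_i^2=1$. Define

$$
w=\sigma\lambda_0u_0+\sum_{i=1}^L\lambda_iu_i,\qquad\Pi=(x_q,\lambda_0,E_1,\dots,E_L),\qquad S_\ell=u_{L+1-\ell}.
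$$

Given $x_q$, the task $w$ is uniform on the sphere. Also $\sigma y_q=\lambda_0\|x_q\|$. This proves (i).

The exceptional event is $\lambda_0>100/\sqrt d$, which has probability at most $10^{-4}$. Outside it, $c\ge1/2$ and $\lambda_{i-1}\le\zeta\lambda_i$ for all $i\ge1$.

**Step 2: The token law.** Draw $x\sim\mathcal N(0,I_d)$ and set $y_0=\sigma\lambda_0\langle u_0,x\rangle$. For $i=1,\dots,L$, do the following.

1. Set $z_i=y_{i-1}/\lambda_i$, and toss an independent coin with success probability $\beta$.
2. If the coin succeeds and $|z_i|\le r$, draw $z_i'\sim q_{z_i}$. Otherwise put $z_i'=z_i$.
3. Set $y_i=\lambda_i(\langle u_i,x\rangle+z_i')$.

Let $P$ be the law of $(x,y_L)$. If no coin succeeds, then $y_L=\langle w,x\rangle$. This event is independent of $x$ and has probability $(1-\beta)^L\ge1-\eta$, which proves (ii).

**Step 3: One direction per layer.** Fix $i=L+1-\ell$ and a feature $\phi$. If $|\langle u_j,x\rangle|\le2\sqrt k$ for all $j<i$, induction gives $|z_i|\le3\sqrt k\,\zeta=r$. Hence

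$$
\Pr(|z_i|>r)\le2Le^{-2k}\le2^{-k}.
$$

Let $g$ be the component of $x$ in $E_i$, and let $x^\circ$ be the component orthogonal to $E_i,\dots,E_L$. Average $\phi$ over the components in $E_{i+1},\dots,E_L$ and over the randomness of the later stages. This gives a function $\phi'(x^\circ,g,\langle u_i,g\rangle+z_i')$ with values in $[-1,1]$. The map $\phi'$ is determined by $(\phi,\Pi,S_{<\ell})$.

For each $x^\circ$, apply Lemma A.1 to $\phi'(x^\circ,\cdot,\cdot)$ and call the polynomial $p_{u_i,x^\circ}$. The pair $(x^\circ,z_i)$ is independent of $(g,u_i)$. Fix this pair with $|z_i|\le r$. By Proposition 2, the conditional mean of $\phi'$ is within $2\cdot2^{-k}$ of $\mathcal C(p_{u_i,x^\circ})$ in $L^1(u_i)$. Clipping the latter to $[-1,1]$ cannot increase the error.

Let $a_\phi(u_i)$ be the mean of the clipped value over $x^\circ$. The law of $x^\circ$ depends only on $\Pi$, so $a_\phi$ has the required form. The event $|z_i|>r$ adds at most $2\cdot2^{-k}$ to the error. This proves (iii), and Lemma A.5 gives $\mathcal R^{\rm aware}\ge0.9$. ∎

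**Proof of Theorem 1(2).** Put $\beta=\eta/L$ and $\kappa=\lceil230400\,k^7/\beta^2\rceil$. Let $D_0=1$ and $D_i=\kappa D_{i-1}^2$. For large $C$, the hypothesis gives $D_L=\kappa^{2^L-1}\le d$. Increase $D_L$ to $d$.

Let $U_i$ be independent Haar orthogonal matrices of size $D_i$. Set $\Pi=x_q$ and $S_\ell=U_{L+1-\ell}$.

**Step 1: The token law.** Start with $x\sim\mathcal N(0,1)$ and $y=\sigma x$. The label never changes. Stage $i$ lifts $x$ from dimension $m=D_{i-1}$ to dimension $D=D_i$. It uses Proposition 2 with $r=2\sqrt{km}$, for which $D\ge100R^2$.

1. Draw $G\in\mathbb R^{D-m}$, put $\omega=\|(x,G)\|$, and toss an independent coin with success probability $\beta$.
2. Call the stage *regular* if $\|x\|\le r$ and $\|G\|\ge5R$. If it is regular and the coin succeeds, draw $z\sim q_x$. Otherwise put $z=x$.
3. Replace $x$ by $U_i\bigl(z,\sqrt{\omega^2-\|z\|^2}\,G/\|G\|\bigr)$.

Let $P$ be the final law. If no coin succeeds, each stage maps $x$ to $U_i(x,G)$. The token then has law $P_w$, where

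$$
w=\sigma\,U_L(\cdots U_2(U_1(1,0),0)\cdots,0).
$$

This proves (i) and (ii).

**Step 2: One subspace per layer.** Each stage outputs a vector of norm $\omega$. So at stage $i$ we have $\omega^2=y^2+\chi^2_{D_i-1}$ with independent summands, and the law of $(\omega,y)$ does not depend on the tuple. Likewise, the input satisfies $\|x\|^2\sim\chi^2_m$. By Gaussian concentration, the stage is irregular with probability at most

$$
e^{-(2\sqrt k-1)^2/2}+e^{-(D-m)/16}\le2^{-k}.
$$

Fix $i=L+1-\ell$ and a feature $\phi$. Averaging over the later stages gives a bounded feature $\phi'$ on $\mathbb R^D\times\mathbb R$, determined by $(\phi,S_{<\ell})$. Apply Lemma A.2 to $\phi'(\cdot,y)$ at radius $\omega$, and call the polynomial $p_{U_i,\omega,y}$.

Condition on $(x,y,\|G\|)$ at a regular stage. Then $G/\|G\|$ is uniform and $\|z\|\le R\le\omega/5$. By Proposition 2, the conditional mean of $\phi'$ is within $2^{-k}$ of $\mathcal C(p_{U_i,\omega,y})$ in $L^1(U_i)$.

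Define $a_\phi(U_i)$ by clipping this value to $[-1,1]$ and averaging over $(\omega,y)$. The total error is at most $3\cdot2^{-k}$, which proves (iii). The task and all tokens are independent of $x_q$, so Lemma A.5 gives $\mathcal R^{\rm blind}\ge0.9$. ∎

### A.4 Proofs in Section 4.4

**Proof of Theorem 2.** If $\rho\ge1$, predict zero. Otherwise the network computes an estimate $\hat w$ without using $x_q$, projects it onto the unit ball, and predicts $\langle\hat w,x_q\rangle$.

**Step 1: The clean tokens.** Let $\mu$ be the empirical law of the clean inputs. For $j\ge1$ we have $\mathbb E\|\int H_j\,d\mu\|^2\le j!\,d^j/N$. By Markov's inequality, $\mu$ is $(1/2,k_0)$-flat with probability at least $1-d^{-2}$. We work on this event. Everything below holds for every suffix and every value of the noise.

Flatness implies, for each unit vector $v$,

$$
\tfrac34\le\int\langle v,x\rangle^2d\mu\le\tfrac54,\qquad\int\langle v,x\rangle^4d\mu\le5.\tag{A.4}
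$$

Give each token mass $1/n$, and let $\nu_0$ be the restriction to $\|x\|\le10\sqrt d$. This removes at most $2\%$ of the clean tokens. On the remaining set, $\|H_j(x)\|\le(12\sqrt d)^j$ for $j\le k_0$. Thus $\nu_0$ is $(a_0,k_0)$-flat with $a_0=12\sqrt d$.

Each layer below uses $d^{O(k_0)}$ features of magnitude $d^{O(k_0)}$. We rescale them into $[-1,1]$ and take $\tau=\bar\eta\,d^{-Ck_0}$ with $C$ large.

**Step 2: The $L_1$ filtering layers.** Put $k_t=k_02^{-t}$. Suppose $\nu_t$ is $(a_t,k_t)$-flat with $a_t\ge k_t$. Write $k=k_{t+1}$ and $\theta=40k^{5/2}$.

One layer estimates the Hermite moments of $\nu_t$. By the choice of $\tau$, each remaining token can then evaluate the left sides of (A.3) to within $1$. Keep the token if every estimate is at most $a_t^{2l}\theta^i-1$, and call the restricted measure $\nu_{t+1}$. By Lemma A.4, it is $(a_{t+1},k_{t+1})$-flat with

$$
a_{t+1}=11\,k_{t+1}\,a_t^{2/3}.
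$$

A discarded token has $\|\mathcal M_{2l}[H_i]\|>a_t^{2l}\theta^i/2$ for some $(i,l)$. Apply Lemma A.3 to $\mu$, which is $(\sqrt k,2k)$-flat, and then Markov's inequality. The fraction of clean tokens discarded is at most $k^2\cdot16k/\theta^2=1/(100k^2)$. Over all layers this is less than $1\%$.

Unrolling the recursion gives

$$
a:=a_{L_1}\le Cp^3\,d^{(2/3)^{L_1}/2}.
$$

For scalar $s$ and $G$ we have $s^p=\sum_j\binom pj\mathrm{He}_j(s)\,\mathbb EG^{p-j}$. Flatness therefore yields, for every unit vector $v$,

$$
\int\langle v,x\rangle^p\,d\nu_{L_1}\le(a+\sqrt p)^p\le(2a)^p.\tag{A.5}
$$

**Step 3: The $L_2$ regression layers.** Start from $\hat w=0$ and $\delta=1$. Suppose $\|\hat w-w\|\le\delta$ and $\delta\ge1/d$. Let $\nu'$ be the restriction of $\nu_{L_1}$ to $|y-\langle\hat w,x\rangle|\le10\delta$. One layer computes

$$
\Sigma=\int xx^\top d\nu',\qquad\hat w'=\hat w+\Sigma^{-1}\int x\,(y-\langle\hat w,x\rangle)\,d\nu' .
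$$

By (A.4), the new restriction removes at most $2\%$ of the clean tokens, so at most $5\%$ are missing in total. Cauchy–Schwarz and (A.4) give

$$
\Sigma\succeq\tfrac12\bigl(\tfrac34-\sqrt{5\cdot0.05}\bigr)I=\tfrac18I .
$$

In exact arithmetic, $\hat w'-w=\Sigma^{-1}\int x(y-\langle w,x\rangle)\,d\nu'$. Only suffix tokens contribute, and their mass is at most $\bar\eta$. For every unit vector $v$, Hölder's inequality and (A.5) give

$$
\int_{\rm suffix}|\langle v,x\rangle|\,\bigl(10\delta+|\langle\hat w-w,x\rangle|\bigr)\,d\nu'\le24a^2\bar\eta^{\,1-2/p}\delta .
$$

The noise changes $\hat w'$ by at most $\bar\eta/d\le\bar\eta\delta$. Hence

$$
\|\hat w'-w\|\le200a^2\bar\eta^{\,1-2/p}\delta\le\rho\delta .
$$

Repeat with $\delta$ replaced by $\rho\delta$, and stop updating once $\delta<1/d$.

The final error is at most $\max\{\rho^{L_2},1/d\}$ on the event of Step 1. Off that event, we define any undefined step arbitrarily, and the projection keeps the error at most $2$. Thus

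$$
\mathbb E\sup_{\text{suffix, noise}}\|\hat w-w\|^2\le\rho^{2L_2}+5/d^2 .
$$

This bounds $\mathcal R^{\rm blind}$. Multiplying by $\mathbb E\|x_q\|^2=d$ bounds $\mathcal R^{\rm aware}$. ∎

**Proof of Corollary 1.** At polynomial size, $k=O(\log d)$ in Theorem 1. This gives the lower bounds in parts 1 and 2.

For the upper bound in part 1, take $L$ large and apply Theorem 2 with

$$
p=2L,\qquad L_1=\lceil2\log_{3/2}L\rceil,\qquad L_2=L-L_1,\qquad\bar\eta=d^{-\alpha}.
$$

Then $d\rho^{2L_2}\to0$ whenever $\alpha(1-1/L)>L^{-2}+1/(2L_2)$. The resulting threshold is $1/(2L)+O(L^{-2}\log L)$.

For part 2, take $p=4$, $L_1=L-1$ and $L_2=1$. Then $\rho\to0$ whenever $\alpha>2(2/3)^{L-1}$.

For the lower bounds in part 3, we may assume $L\le\log d$, so that $CLk^4$ is polylogarithmic in $d$. In the query-aware case, Theorem 1 forces

$$
\frac{\log d}{2L}\le\log(CLk^4/\eta)=O(\log(1/\eta)).
$$

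In the query-blind case, it forces $2^L=\Omega(\log d/\log\log d)$.

For the upper bounds in part 3, take $p=4$ and $\bar\eta=\eta$. In the query-aware case, choose the least $L_1$ with $d^{(2/3)^{L_1}}\le\eta^{-1/8}$. Then $\rho\le\eta^{1/4}$ for large $d$, and $L_1+L_2=O(\log d/\log(1/\eta))$ suffices. In the query-blind case, choose $L_1=\lceil\log_{3/2}\log d\rceil$ and $L_2=1$, so that $\rho=O(\sqrt\eta)$. In both cases $2^{L_1}=O(\log^{1.8}d)$, so the size is at most $\exp(\log^3d)$ for large $d$. ∎
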